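# Sharp convergence rates of adaptive maximum likelihood estimators in latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized linear latent variable models are often fitted by adaptive Gauss–Hermite quadrature. With $p$ observed variables and $k$ nodes per dimension, the relative error of the quadrature is of order $p^{-\lceil k/3\rceil}$. We prove that the resulting estimator is one order more accurate. After rotation, every global maximizer of the approximate likelihood lies within $O_p(p^{-\lceil k/3\rceil-1})$ of the exact maximum likelihood estimator, uniformly over the diverging number of item parameters. We find the leading bias and show that the exponent is sharp for every $k$. We also show that two common computational shortcuts can lose this accuracy.

## 1. Introduction

Test batteries and surveys record many responses on each subject, and their dependence is usually explained by a few unobserved factors. In the Generalized Linear Latent Variable Model (GLLVM) of Moustaki and Knott [11], the factors $z\in\mathbb R^q$ have the standard normal density $h$. Given $z$, the items $y_1,\dots,y_p$ are independent with densities
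$$g_j(y_j|z;\theta_j)=\exp\Big\{\frac{y_j\eta_j(z)-b_j(\eta_j(z))}{\phi_j}+c_j(y_j,\phi_j)\Big\},\qquad \eta_j(z)=\alpha_{0j}+\alpha_j^\top z .$$
Writing $g=\prod_jg_j$, each of $n$ independent subjects contributes $f(y;\theta)=\int g(y|z;\theta)h(z)\,dz$ to the likelihood. This integral is commonly replaced by the Adaptive Gauss–Hermite (AGH) rule with $k$ nodes per dimension (Naylor and Smith [12], Liu and Pierce [10]). The case $k=1$ is the Laplace approximation, studied for GLLVMs by Huber, Ronchetti and Victoria-Feser [7].

Bianconcini [2] stated that the AGH estimator has error
$$O_p\big[\max(n^{-1/2},\,p^{-\lfloor k/3\rfloor-1})\big].\tag{1.1}$$
The exponent is the one that Liu and Pierce gave for the integral. Jin and Andersson [8] corrected it to
$$r=\lfloor (k+2)/3\rfloor=\lceil k/3\rceil .$$
Bilodeau, Stringer and Tang [3, 4] proved stochastic versions of the corrected bound and treated estimators in mixed models with a parameter of fixed dimension. To our knowledge, $r$ is the best exponent established for the estimator at general $k$. For $k=1$, in a binomial model with a single variance parameter, Ogden [14] found that the score error is of the smaller order $p^{-2}$.

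A GLLVM poses a further difficulty, because the dimension of $\theta$ grows with $p$. Cui and Xu [5] showed that the likelihood then has nearly flat directions, so the inverse Hessian is not bounded as the argument in [2] requires. They proved consistency and asymptotic normality for the estimator based on exact integration. Global maximization also needs care, since Nicosia [13] gave examples, in other models, where quadrature creates a spurious highest peak.

In this paper we prove that the AGH estimator has exponent $r+1$, uniformly over the items, and that this cannot be improved.

| $k$ | 1, 2 | 3 | 4, 5 | 6 | 7, 8 |
|---|---|---|---|---|---|
| Stated in [2] | 1 | 2 | 2 | 3 | 3 |
| After the correction in [8] | 1 | 1 | 2 | 2 | 3 |
| This paper | 2 | 2 | 3 | 3 | 4 |

The gain has two sources. A single item affects the quadrature error only through an average over $p$ items. The flat directions, which could undo this gain, are affine changes of the factors, and the adaptive nodes follow such changes.

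Section 2 defines the estimators, Section 3 states their properties, and Section 4 gives the lower bounds. Section 5 concludes. The remaining proofs are in the appendices.

## 2. Estimation by adaptive quadrature

Let $A$ be the $p\times q$ matrix with rows $\alpha_j^\top$, and let $A_1$ consist of its first $q$ rows. Let $\mathcal V$ be the linear space of parameter vectors with $A_1$ lower triangular. We call $\theta$ *normalized* if $\theta\in\mathcal V$ and $A_1$ has nonnegative diagonal. For a constant $K>2$, the parameter space is
$$\Theta_K=\{\theta:\ |\alpha_{0j}|\le K,\ |\alpha_j|\le K,\ K^{-1}\le\phi_j\le K\text{ for all }j,\ \ A^\top A/p\succeq K^{-1}I\}.$$
We assume the following throughout.

1. Each item is binomial with at most $K$ trials, Poisson, or normal, with its canonical link. The vector $\theta_j$ consists of $\alpha_{0j}$, $\alpha_j$ and, for normal items, the unknown variance $\phi_j$. Otherwise $\phi_j=1$.
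2. The true value $\theta^0$ is normalized, lies in $\Theta_{K/2}$, and has $\alpha_{jj}\ge1/K$ for $j\le q$.
3. The numbers $q,k,K$ are fixed, $p\to\infty$, and $n\ge p^\gamma$ for some $\gamma>0$. There is no upper bound on $n$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm and its operator norm. The positive constants $c,C$ do not depend on $n$ or $p$ and may change between occurrences.

For one subject put $L(z)=-p^{-1}\log\{g(y|z;\theta)h(z)\}$, so that $p\nabla^2L\succeq I$. Let $\hat z$ be its minimizer and $T$ the lower Cholesky factor of $\nabla^2L(\hat z)^{-1}$. With $\epsilon=p^{-1/2}$, define
$$G(u)=\exp\big[|u|^2/2-\epsilon^{-2}\{L(\hat z+\epsilon Tu)-L(\hat z)\}\big].$$
Let $\mathsf N$ denote integration over $u\sim N(0,I)$, and $\mathsf Q$ the corresponding product Gauss–Hermite rule. The rule is symmetric, has positive weights, and is exact up to degree $2k-1$ in each variable. Then
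$$f=(2\pi/p)^{q/2}\det T\,e^{-pL(\hat z)}\,\mathsf NG,\qquad \tilde f=(2\pi/p)^{q/2}\det T\,e^{-pL(\hat z)}\,\mathsf QG \tag{2.1}$$
are the exact density and its AGH approximation. Put $\ell=\sum_l\log f(y_l;\cdot)$ and $\tilde\ell=\sum_l\log\tilde f(y_l;\cdot)$.

For an affine map $\tau z=m+Bz$, let $\theta\circ\tau$ have linear predictors $\eta_j(\tau z)$ and unchanged scales. Then $\ell(\theta\circ R)=\ell(\theta)$ for orthogonal $R$. We consider three estimators.

* $\hat\theta_{\rm ML}$ is any normalized maximizer of $\ell$ over $\Theta_K$.
* $\hat\theta_k$ is any maximizer of $\tilde\ell$ over $\Theta_K$, rotated afterwards to normalized form. We write the maximizer itself as $\hat\theta_k\circ\hat R$.
* $\check\theta_k$ is any maximizer of $\tilde\ell$ over the normalized points of $\Theta_K$.

If $q=1$ or $k=1$, then $\tilde\ell$ is rotation invariant and the last two definitions agree.

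Let $s_j=\partial\log g_j/\partial\theta_j$. The EM algorithm holds the nodes fixed when differentiating, and solves
$$\sum_l\tilde E_\theta[s_j|y_l]=0\quad(j\le p),\qquad \tilde E_\theta[\psi|y]=\mathsf Q[\psi(\hat z+\epsilon Tu)G]/\mathsf QG. \tag{2.2}$$
These equations are identified with $\nabla\tilde\ell=0$ in [2]. Section 4 shows that the difference affects the rate.

## 3. Statistical properties of the adaptive estimators

### 3.1. The quadrature error and affine changes of the factors

The error in one log-likelihood term is $\Delta(L)=\log\mathsf QG-\log\mathsf NG$. Let $P_i(u)$ be the coefficient of $\epsilon^i$ in the formal series
$$\exp\Big\{-\sum_{\nu\ge3}\epsilon^{\nu-2}\,\nabla^\nu L(\hat z)[Tu]^\nu/\nu!\Big\}.$$
It has degree at most $3i$ and the parity of $i$. Hence $(\mathsf Q-\mathsf N)P_i=0$ when $i$ is odd or $i<2r$, which gives the exponent of [8]. The first possibly nonzero coefficient is
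$$\mathcal E(L)=(\mathsf Q-\mathsf N)P_{2r}.$$

A dot denotes differentiation along $L+t\psi$ at $t=0$. Implicit differentiation gives, with $z=\hat z+\epsilon Tu$,
$$\begin{gathered}\dot{\hat z}=-TT^\top\nabla\psi(\hat z),\qquad \dot T=-T\operatorname{low}\big(T^\top\{\nabla^2\psi(\hat z)+\nabla^3L(\hat z)[\dot{\hat z}]\}T\big),\\ \dot G/G=-p\{\psi(z)-\psi(\hat z)+\nabla L(z)^\top(\dot{\hat z}+\epsilon\dot Tu)\}.\end{gathered}\tag{3.1}$$
Here "low" keeps the strictly lower triangle and half the diagonal. These formulas define $\dot{\mathcal E}(L)[\psi]$ and
$$\dot\Delta(L)[\psi]=\mathsf Q\dot G/\mathsf QG-\mathsf N\dot G/\mathsf NG .$$
Both are linear in $\psi$ and vanish on constants. A subscript $R$ on any of these functionals means that $L$ and $\psi$ are replaced by $L\circ R$ and $\psi\circ R$.

We append the scores for the mean and covariance of the factors to the item scores, in the spirit of the parameter expansion of Liu, Rubin and Wu [9]:
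$$\xi=(s_1,\dots,s_p,\ z,\ zz^\top-I),\qquad F(\theta)=\frac1n\sum_lE_\theta[\xi|y_l].$$

**Lemma 3.1.** *Let $R$ be orthogonal. If $\theta\circ R$ is a stationary point of $\tilde\ell$, then for every coordinate $a$,*
$$F_a(\theta)=\frac1{np}\sum_l\dot\Delta_R(L_l)[\xi_a].\tag{3.2}$$
*At a stationary point of $\tilde\ell$ restricted to $\mathcal V$, this holds with $R=I$ for all coordinates except the loadings fixed at zero. At a stationary point of $\ell$, $F=0$.*

*Proof.* We have $\tilde\ell(\theta\circ R)=\ell(\theta)+\sum_l\Delta_R(L_l)$ and $\partial L/\partial\theta_j=-s_j/p$. This gives (3.2) for the item coordinates.

Now take $\tau_tz=z+t(m+Bz)$ with $R^\top BR$ lower triangular, and put $\psi(z)=z^\top(m+Bz)-\operatorname{tr}B$. At $\theta\circ\tau_t$ the function $L$ becomes $L^t\circ\tau_t$, where
$$L^t(z)=L(z)+(|\tau_t^{-1}z|^2-|z|^2)/(2p).$$
Composing a function with an affine map whose linear part $B'$ is lower triangular with positive diagonal changes $T$ to $B'^{-1}T$ and leaves $G$ unchanged. So $\Delta_R(L^t\circ\tau_t)=\Delta_R(L^t)$ for small $t$, and its derivative at zero is $-\dot\Delta_R(L)[\psi]/p$.

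By a change of variables, the derivative of $\log f(y;\theta\circ\tau_t)$ is $E_\theta[\psi|y]$. These functions $\psi$ span the coordinates of $(z,zz^\top-I)$, which proves (3.2).

For $R=I$, the maps $\theta\mapsto\theta\circ\tau_t$ preserve $\mathcal V$, which gives the second claim. For the third, omit $\Delta$. ∎

Thus the factor $1/p$ in (3.2) is also present in the added coordinates, which are the ones that control the flat directions.

### 3.2. Asymptotic behavior of the estimators

The bias is expressed through the following quantities, all evaluated at $\theta^0$, with expectations over $(y,z)$. Put
$$L_z(w)=\frac1p\sum_j\frac{b_j(\eta_j(w))-b_j'(\eta_j(z))\,\eta_j(w)}{\phi_j},\qquad d(R)=E\big\{\dot{\mathcal E}_R(L_z)[\xi]\big\}.$$
Let $x=(1,z^\top)^\top$, with a zero appended for normal items. Let $\omega_j=b_j''(\eta_j(z))/\phi_j$, $J=p^{-1}\sum_j\omega_j\alpha_j\alpha_j^\top$ and $D_j=E[s_js_j^\top]$. For a parameter increment $v$, define
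$$\zeta_v=J^{-1}\frac1p\sum_j\omega_j\alpha_j\,x^\top v_j,\qquad (\mathcal Hv)_j=D_jv_j-E[\omega_jx\,\alpha_j^\top\zeta_v],$$
$$\mathcal Av=\big(\mathcal Hv,\ E\zeta_v,\ E[\zeta_vz^\top+z\zeta_v^\top]\big).$$
Let $\mathcal A^+$ be the Moore–Penrose inverse of $\mathcal A$ restricted to $\mathcal V$, and set
$$\beta=-\mathcal A^+d(\hat R).$$
If $q=1$ or $k=1$, then $\beta$ does not depend on $\hat R$.

**Proposition 3.2 (Consistency and bias).** *We have $\|\beta\|\le C$ and, for some $c>0$,*
$$\|\hat\theta_k-\hat\theta_{\rm ML}-p^{-r-1}\beta\|=O_p(p^{-r-1-c}).\tag{3.3}$$
*For each item $j$,*
$$\hat\theta_{k,j}-\theta^0_j=O_p\big[\max(n^{-1/2},\,p^{-\lceil k/3\rceil-1})\big].\tag{3.4}$$
*The same bound holds for $\|\hat\theta_k-\theta^0\|$ with $n^{-1/2}$ replaced by $(n^{-1}\log p)^{1/2}$.*

*The restricted maximizer satisfies $\|\check\theta_k-\hat\theta_{\rm ML}\|=O_p(p^{-r})$, and there is a random orthogonal $R$ such that*
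$$\max_{j\ge q}|(\check\theta_k\circ R)_j-\hat\theta_{{\rm ML},j}|=O_p(p^{-r-1}).\tag{3.5}$$

So, apart from its first $q-1$ items, the restricted maximizer also has the faster rate for intercepts, variances and inner products of loadings.

Let $S(y)$ and $\mathcal I$ be the exact score and Fisher information of one subject at $\theta^0$, for the free parameters in $\mathcal V$. Let $\Sigma_j$ be the block of $\mathcal I^{-1}$ belonging to item $j$.

**Proposition 3.3 (Asymptotic normality).** *For large $p$, $\mathcal I$ is nonsingular and $cI\preceq\Sigma_j\preceq CI$. In the maximum norm,*
$$\hat\theta_k-\theta^0=\frac1n\sum_l\mathcal I^{-1}S(y_l)+p^{-r-1}\beta+o_p(n^{-1/2}+p^{-r-1}).$$
*If $n=O(p^{2r+2})$, then on the free coordinates of any item,*
$$\sqrt n\,\Sigma_j^{-1/2}\big(\hat\theta_{k,j}-\theta_j^0-p^{-r-1}\beta_j\big)\to^D N(0,I).$$

In particular, $\hat\theta_k$ is asymptotically equivalent to $\hat\theta_{\rm ML}$ when $n=o(p^{2r+2})$. The exponent $r$ would require $n=o(p^{2r})$. Both propositions are proved in Appendix B.

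## 4. Examples and sharpness

Define $e_k=-k!\,\kappa_k/\{(2r)!\,36^r\}$, where
$$\kappa_k=\begin{cases}1,&k=3r,\\ 3r^2+1,&k=3r-1,\\ \{9r^2(5r^2-14r+11)+102r-60\}/10,&k=3r-2.\end{cases}$$
Since $5r^2-14r+11>0$, we have $e_k<0$ for all $k$. For example, $e_1=-1/12$, in agreement with Stirling's formula.

**Proposition 4.1 (Sharpness).** *Let $q=1$, and let all items have true intercept $\alpha_0$ and loading $\lambda>0$. For Poisson items, every intercept coordinate of $\beta$ equals*
$$-r\,e_k\exp\{-(r+1)\alpha_0+(r+1)^2\lambda^2/2\}>0 .$$
*For binary items, these coordinates do not depend on $p$ and are nonzero for all but at most $2r+2$ values of $\alpha_0$.*

Hence, for every $k$, neither the exponent in (3.4) nor the condition $n=o(p^{2r+2})$ can be improved.

**Proposition 4.2 (Two shortcuts).**

*(a) Let $k=3r-1\ge5$, and take the Poisson model above with $\alpha_0=0$ and $\lambda=1$. With probability tending to one, no solution of (2.2) lies within $cp^{-r+1}$ of $\hat\theta_{\rm ML}$.*

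*(b) Let $k=3r$. There is a model with $q=2$ in which $\|\check\theta_k-\hat\theta_{\rm ML}\|\ge cp^{-r}$ with probability tending to one.*

In both cases (1.1) fails in the maximum norm when $n$ grows fast enough. With five nodes in example (a), the solutions of (2.2) are at distance at least of order $p^{-1}$ from $\hat\theta_{\rm ML}$, while the maximizer is at distance of order $p^{-3}$. The proofs are in Appendix C.

## 5. Conclusions

The quadrature error of the AGH estimator in a GLLVM has sharp order $p^{-\lceil k/3\rceil-1}$, although the number of parameters grows and the information matrix becomes ill-conditioned. This rate is attained for all parameters by maximizing the approximate likelihood itself and rotating afterwards. The gradient must include the movement of the nodes, as in the algorithm of Stringer [15]. Our results keep $k$ and $q$ fixed and assume correctly specified normal factors. They do not cover ordinal items or noncanonical links.

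## Appendix A. Behavior of the AGH approximation

Put $\Lambda=\exp\{(\log p)^{3/4}\}$, and write $O^*(t)$ for a quantity bounded by $\Lambda^Ct$. Every power of $\Lambda$ is $o(p^c)$ for all $c>0$. All statements are for large $p$.

**Lemma A.1.** *Let $L$ be smooth and convex, with minimizer $\hat z$ and $\nabla^2L(\hat z)\succeq\Lambda^{-C}I$. Suppose that the derivatives of $L,\psi,\chi$ of orders $1$ to $2r+6$ are bounded by $\Lambda^Ce^{C|z-\hat z|}$. Then $\mathsf QG$ and $\mathsf NG$ equal $1+O^*(p^{-1})$, and*
$$\dot\Delta(L)[\psi]=p^{-r}\dot{\mathcal E}(L)[\psi]+O^*(p^{-r-1}).\tag{A.1}$$
*Under the density proportional to $e^{-pL}$,*
$$E\psi=\psi(\hat z)+O^*(\epsilon),\qquad p\operatorname{Cov}(\psi,\chi)=\nabla\psi(\hat z)^\top TT^\top\nabla\chi(\hat z)+O^*(\epsilon).\tag{A.2}$$

*Proof.* Hold $L$ fixed and let $\epsilon$ vary in $[0,p^{-1/2}]$. By (3.1), $T$, $\dot T$ and $\dot{\hat z}$ are $O^*(1)$. Also
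$$\log G=-\frac\epsilon2\int_0^1(1-t)^2\,\nabla^3L(\hat z+t\epsilon Tu)[Tu]^3\,dt .$$
On $|u|\le p^{1/10}$ we therefore have $|\log G|\le1$, and the $\epsilon$-derivatives of $G$ and $\dot G$ up to order $2r+2$ are bounded by $\Lambda^C(1+|u|)^C$. On this ball, which contains the nodes, Taylor's theorem gives
$$G=\sum_{i\le2r+1}\epsilon^iP_i+O^*\big(\epsilon^{2r+2}(1+|u|)^C\big).\tag{A.3}$$
The same holds for $\dot G$ with coefficients $\dot P_i$. These obey the same degree and parity rules, and $\dot P_0=0$.

Now fix $\epsilon=p^{-1/2}$. The function $|u|^2/2-\log G$ is convex, vanishes at zero, and is at least $|u|^2/2-1$ on the boundary of the ball. Outside the ball it is thus at least $p^{1/10}|u|/4$, while $|\dot G/G|\le p^2e^{2|u|}$ by (3.1). So the tails of all the integrals involved are smaller than any power of $p^{-1}$. The expansions may be integrated termwise, also after multiplication by a fixed polynomial.

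It follows that $\mathsf QG-1$, $\mathsf NG-1$ and $\mathsf N\dot G$ are $O^*(p^{-1})$, and that
$$(\mathsf Q-\mathsf N)G=O^*(p^{-r}),\qquad(\mathsf Q-\mathsf N)\dot G=p^{-r}\dot{\mathcal E}(L)[\psi]+O^*(p^{-r-1}).$$
This proves (A.1). For (A.2), expand $\psi(\hat z+\epsilon Tu)$ and $\chi(\hat z+\epsilon Tu)$ to first order and use the same tail bound. ∎

**Lemma A.2.** *Let $\theta\in\Theta_C$ and $Y=p+\sum_j|y_j|$. Then $|\hat z|\le CY$. The function $\log g_j$ and its derivatives in $(z,\theta_j)$ of any fixed order are bounded by $Y^Ce^{C|z-\hat z|}$. For $\psi$ obeying such bounds, $|\dot\Delta_R(L)[\psi]|$ and its exact and quadrature posterior moments of fixed order are at most $Y^C$. So are $|\log\mathsf QG|$ and $|\log\mathsf NG|$.*

*Proof.* The $g_j$ are bounded and $pL(\hat z)\le pL(0)\le CY^2$. Hence $|\hat z|^2$ and each $-\log g_j(y_j|\hat z)$ are at most $CY^2$. For a Poisson item this gives $e^{\eta_j(\hat z)}\le CY^2$. The derivative bounds follow, and they are immediate for the other two families.

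We have $\epsilon|T|\le C$ and $|T^{-1}|\le Y^C$, so the nodes lie within $C$ of $\hat z$. Since $\int e^{-p\{L-L(\hat z)\}}\ge Y^{-C}$, the posterior density is at most $Y^Ce^{-|z-\hat z|^2/2}$. Finally, $\dot\Delta$ is the difference between the quadrature and exact posterior means of $\dot G/G$, which is given by (3.1). Rotation preserves all these bounds. ∎

Call subject $l$, with true factors $z_l$, *regular* if
$$|z_l|\le(\log p)^{2/3},\qquad \max_j|y_{jl}|\le\Lambda,\qquad |\nabla_z\log g(y_l|z_l;\theta^0)|\le\Lambda\sqrt p .$$
Given such a $z_l$, each centered response has cumulant generating function at most $\Lambda^{o(1)}t^2$ for bounded $t$. Chernoff bounds and the normal tail of $z_l$ show that a subject is irregular with probability smaller than any power of $p^{-1}$. Since $EY^\nu=O(p^\nu)$ for each $\nu$, the Cauchy–Schwarz inequality gives
$$E[Y^C;\ \text{irregular}]=O(p^{-\nu})\quad\text{for all }C,\nu.\tag{A.4}$$

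For given $C,c_1>0$, let $\mathcal M$ be the set of pairs $(\theta,\tau)$ such that $\theta\in\Theta_C$, the coefficients of $\tau$ and $\tau^{-1}$ are bounded by $C$, and
$$p^{-1}\sum_j|(\theta\circ\tau)_j-\theta_j^0|\le Cp^{-c_1}.$$

**Lemma A.3.** *For regular subjects, uniformly on $\mathcal M$, we have $|\hat z_l-\tau z_l|\le p^{-c}$. Moreover, $L_l$, the item log-densities at bounded parameters, and their parameter derivatives satisfy the hypotheses of Lemma A.1, also after rotation.*

*Proof.* All three families have $b_j''(\eta)\ge ce^{-|\eta|}$, and each derivative of $b_j$ is at most $Ce^{|\eta|}$ in absolute value. So $\nabla^2L_l\succeq\Lambda^{-1}I$ on the unit ball about $\tau z_l$. Comparing $\theta\circ\tau$ with $\theta^0$ gives $\nabla L_l(\tau z_l)=O^*(p^{-1/2}+p^{-c_1})$. Convexity then locates $\hat z_l$, and the derivative bounds follow. ∎

**Lemma A.4.** *Let $X_a(y,z;t)$ be indexed by at most $p^C$ values of $a$, and by $t$ in a bounded set of fixed dimension. Suppose that its supremum and Lipschitz constant in $t$ have moments of every order, bounded uniformly in $a$ and $p$. Let $U_l$ depend on $a$, $t$ and possibly other parameters. Suppose that $|U_l|\le Y_l^C$ always, and that $|U_l-X_a(y_l,z_l;t)|\le p^{-c}$ for regular subjects. Then, with the supremum over all indices,*
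$$E\sup\Big|\frac1n\sum_lU_l-EX_a(y,z;t)\Big|=O(p^{-c'})\quad\text{for some }c'>0 .$$

*Proof.* By (A.4) and Cauchy–Schwarz, we may replace $U_l$ by $X_a$. At fixed $(a,t)$, the centered average has $L^\nu$ norm $O(n^{-1/2})$ for every $\nu$. A net of mesh $1/p$ in $t$ therefore bounds the expected supremum by $O\{p^{C/\nu}(n^{-1/2}+p^{-1})\}$. Take $\nu$ large and use $n\ge p^\gamma$. ∎

The moment conditions hold in all applications below, because $J^{-1}$ and the derivatives of $L_z$ at $z$ are bounded by $e^{C(1+|z|)}$, and each $y_j$ has bounded moments. For the same reason, $\sup_R\|d(R)\|\le C$.

## Appendix B. Consistency and asymptotic normality

### B.1. Localization of the global maximizers

**Lemma B.1.** *For some $c_0\in(0,1/2)$, with probability tending to one, $\hat\theta_{\rm ML}$, $\hat\theta_k$ and $\check\theta_k$ lie within $p^{-c_0}$ of $\theta^0$ in the maximum norm.*

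*Proof.* Let $\hat\theta$ be any of the three maximizers before rotation. All claims below hold with probability tending to one.

*Step 1: the fitted item distributions are close on average.* By (2.1) and strong convexity, both $f$ and $\tilde f$ are at most $Cg(y|\hat z)h(\hat z)$. At $\theta^0$, both are at least $p^{-C}g(y_l|z_l)h(z_l)$ for regular subjects. Lemma A.2 and (A.4) control the other subjects. Comparing the criterion at $\hat\theta$ and at $\theta^0$ gives
$$\sum_l\log\frac{g(y_l|\hat z_l;\hat\theta)h(\hat z_l)}{g(y_l|z_l;\theta^0)}\ge-Cn\log p.\tag{B.1}$$

For a large constant $C_1$, round $\hat z_l$ to $w_l\in p^{-C_1}\mathbb Z^q$. Round $\hat\theta$ to a point $\theta'$ of an $(np)^{-C_1}$-net of $\Theta_K$, whose log-cardinality is $O(p\log(np))$. By Lemma A.2, the first rounding changes (B.1) by at most $p^{-C_1}\sum_lY_l^C\le n$. Since $\max_lY_l\le(np)^2$, the second moves every linear predictor by less than one and changes (B.1) by at most one.

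We now use a standard argument for penalized likelihood, as in Barron and Cover [1]. Let $\delta_{jl}$ be minus the log Hellinger affinity between $g_j(\cdot|w_l;\theta_j')$ and $g_j(\cdot|z_l;\theta_j^0)$. Given the $z_l$, the sum over all grid points
$$\sum_{\theta',w_1,\dots,w_n}e^{\sum_{j,l}\delta_{jl}}\prod_l\Big\{\frac{g(y_l|w_l;\theta')h(w_l)}{g(y_l|z_l;\theta^0)}\Big\}^{1/2}$$
has expectation at most $\exp\{Cp\log(np)+Cn\log p\}$. Markov's inequality and (B.1) give, at the rounded point,
$$\sum_{j,l}\delta_{jl}\le C\{p\log(np)+n\log p\}\le np^{1-c}.$$

*Step 2: the parameters are close up to an affine map.* For binomial and Poisson items with predictors $\eta$ and $\eta'$,
$$\delta=\tfrac12\{b(\eta)+b(\eta')\}-b\big(\tfrac12(\eta+\eta')\big).$$
For normal items,
$$\delta=\frac{(\eta-\eta')^2}{4(\phi+\phi')}+\frac12\log\frac{\phi+\phi'}{2\sqrt{\phi\phi'}}.$$
So, for bounded $\eta$ and arbitrary $\eta'$,
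$$\delta\ge c\min\{1,\ |\eta-\eta'|^2+|\phi-\phi'|^2\}.\tag{B.2}$$

Take small fixed balls about the origin and the $q$ unit coordinate vectors. Each contains at least $cn$ of the $z_l$, so each contains a subject with $\sum_j\delta_{jl}\le Cp^{1-c}$. Let $\tau z=m+Bz$ send these $q+1$ points $z_l$ to their $w_l$. By (B.2), for all but $Cp^{1-c/2}$ items,
$$|(\theta'\circ\tau)_j-\theta^0_j|\le Cp^{-c/4}.$$
After the exceptional items are deleted, both $\theta'$ and $\theta^0$ still satisfy $A^\top A/p\succeq I/(2K)$. Hence $m$, $B$ and $B^{-1}$ are bounded, and $(\hat\theta,\tau)\in\mathcal M$ for suitable constants.

*Step 3: every item is close, and $\tau$ is nearly orthogonal.* Put $\bar\theta=\hat\theta\circ\tau$. Then
$$f(y;\hat\theta)=\int g(y|z;\bar\theta)\,h(\tau z)|\det B|\,dz.$$
For a set $\mathcal J$ of items, let $\theta^*$ equal $\theta^0$ on $\mathcal J$ and $\bar\theta$ elsewhere. Jensen's inequality, used as in the EM algorithm [6], gives
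$$\ell(\theta^*)-\ell(\hat\theta)\ge\sum_lE_l\Big[\sum_{j\in\mathcal J}\log\frac{g_j(y_{jl}|z;\theta_j^0)}{g_j(y_{jl}|z;\bar\theta_j)}+\log\frac{h(z)}{h(\tau z)|\det B|}\Big].$$
Here $E_l$ refers to the posterior under $\hat\theta$, transported by $\tau^{-1}$.

By (A.2) and Lemmas A.3 and A.4, the average over $l$ of each of these $|\mathcal J|+1$ terms is within $p^{-c_2}$ of the corresponding Kullback–Leibler divergence. The exponent $c_2\in(0,1/2)$ does not depend on $\mathcal J$. A divergence is at least $2\delta$, so (B.2) on $|z|\le1$ bounds the divergence of item $j$ below by $c|\bar\theta_j-\theta_j^0|^2$. The last divergence is
$$\tfrac12\{|m|^2+\operatorname{tr}B^\top B-q-\log\det B^\top B\}\ge c(|m|^2+|B^\top B-I|^2).$$

Choose $\mathcal J=\{j:|\bar\theta_j-\theta_j^0|>p^{-c_2/3}\}$. Then $\theta^*$ is within $p^{-c_2/3}$ of $\theta^0$. Normalization is Lipschitz near $\theta^0$ by Assumption 2, so the normalized version of $\theta^*$ is within $Cp^{-c_2/3}$ of $\theta^0$ and is feasible for all three problems.

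By Lemmas A.1–A.3 and (A.4), $|\tilde\ell-\ell|/n=o_p(p^{-1/2})$ at that point and at $\hat\theta$. Maximality therefore yields
$$p^{-1/2}\ge|\mathcal J|(cp^{-2c_2/3}-p^{-c_2})+c(|m|^2+|B^\top B-I|^2)-p^{-c_2}.$$
Thus $\mathcal J$ is empty and $\tau$ is within $Cp^{-c_2/2}$ of an orthogonal map. Normalizing proves the lemma with $c_0=c_2/4$. ∎

In particular, the inequality constraints are inactive and Lemma 3.1 applies. Put $\mathcal B=\{\theta:\|\theta-\theta^0\|\le2p^{-c_0}\}$.

### B.2. Stability of the enlarged score equations

The form of $\mathcal H$ and its null directions parallel the Hessian analysis of Cui and Xu [5]. The added coordinates of $F$ give an inverse that is bounded in the maximum norm.

**Lemma B.2.** *The map $\mathcal A$ is injective on $\mathcal V$, and $\|\mathcal A\|+\|\mathcal A^+\|\le C$.*

*Proof.* Put $\|v\|_2^2=p^{-1}\sum_j|v_j|^2$. We have $|\zeta_v|\le e^{C(1+|z|)}\|v\|_2$ and $cI\preceq D_j\preceq CI$. Hence $\|\mathcal A\|\le C$.

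Let $v^{m,B}_j=(\alpha_j^\top m,B^\top\alpha_j)$, with zero scale component. For this increment $\zeta=m+Bz$, so
$$\mathcal Av^{m,B}=(0,\ m,\ B+B^\top).\tag{B.3}$$
Decompose $v=v^{m,B}+v^\perp$, with $v^\perp$ orthogonal to all such increments. Equivalently, $\sum_j\alpha_jx^\top v_j^\perp=0$ for every $z$. Both projections are bounded in the maximum norm, because the $\alpha_j$ are bounded and $A^\top A/p\succeq cI$.

Writing $v_{j\phi}$ for the scale component of a normal item, we have
$$\frac1p\,v^{\perp\top}\mathcal Hv=E\,\frac1p\sum_j\omega_j(x^\top v_j^\perp-\alpha_j^\top\zeta_{v^\perp})^2+\frac1p\sum_{j\ \rm normal}\frac{v_{j\phi}^2}{2\phi_j^2}\ \ge\ c\|v^\perp\|_2^2 .$$
For the inequality, restrict to $|z|\le1$, where $\omega_j\ge c$, and use orthogonality. Thus $\|v^\perp\|_2\le C\|\mathcal Hv\|$. The identity
$$D_jv_j^\perp=(\mathcal Hv)_j+E[\omega_jx\,\alpha_j^\top\zeta_{v^\perp}]$$
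improves this to $\|v^\perp\|\le C\|\mathcal Hv\|$. By (B.3), $|m|+|B+B^\top|\le C\|\mathcal Av\|$.

If $v\in\mathcal V$, then $A_1B$, and hence $B$, is within $C\|v^\perp\|$ of a lower triangular matrix. So $|B|\le C\|\mathcal Av\|$, and therefore $\|v\|\le C\|\mathcal Av\|$.

Since $\mathcal H$ is symmetric, $\mathcal A\mathcal V$ lies in the space of triples $(v^\perp,m,W)$ with $W$ symmetric. That space has the dimension of $\mathcal V$, so the two coincide. Thus $\mathcal A^+$ is a bounded projection followed by a bounded inverse. ∎

**Lemma B.3.** *We have $E\sup_{\mathcal B}\|\partial F/\partial\theta+\mathcal A\|=O(p^{-c})$. Uniformly on $\mathcal B$, the diagonal item blocks of $\partial F/\partial\theta$ are $-D_j+o_p(1)$, and all other entries are $O_p(p^{-1})$.*

*Proof.* For a parameter coordinate $a'$,
$$\frac{\partial F_a}{\partial\theta_{a'}}=\frac1n\sum_l\big\{E_\theta[\partial\xi_a/\partial\theta_{a'}\,|\,y_l]+\operatorname{Cov}_\theta(\xi_a,\xi_{a'}|y_l)\big\}.$$
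Apply (A.2) and Lemmas A.3 and A.4. The errors below are then uniform in $a,a',\theta$, in mean.

The first term vanishes unless $a$ and $a'$ belong to the same item $j$. In that case it averages to $-(D_j)_{aa'}+O(p^{-c})$. The second term averages to
$$p^{-1}\{E[\nabla\xi_a^\top J^{-1}\nabla\xi_{a'}]+O(p^{-c})\}.$$
Unless $a$ and $a'$ belong to the same item, conditional independence lets us replace both gradients by their means given $z$. Within one item this replacement costs $O(p^{-1})$. Since $E[\nabla(v_j^\top s_j)|z]=-\omega_j\alpha_jx^\top v_j$, the resulting matrix is $-\mathcal A$. Summing the errors along each row finishes the proof. ∎

Integrating along segments shows that $F$ has a bounded Lipschitz constant on $\mathcal B$, with probability tending to one. Together with Lemma B.2, it also gives, uniformly for $\theta,\theta'\in\mathcal B\cap\mathcal V$,
$$\theta-\theta'=-\mathcal A^+\{F(\theta)-F(\theta')\}+O_p(p^{-c})\,\|F(\theta)-F(\theta')\|.\tag{B.4}$$

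### B.3. Proof of Proposition 3.2

By (3.1), $\dot{\mathcal E}(L)[\psi]$ is a fixed polynomial in $T$, the derivatives of $L$ of order at least three, and the derivatives of $\psi$, all at $\hat z$. For a regular subject and $\theta\in\mathcal B$, these are $O^*(1)$. By Lemma A.3, they are within $p^{-c}$ of their counterparts for $L_{z_l}$ at $z_l$ and $\theta^0$. So (A.1) and Lemma A.4, with $t=R$, give
$$\sup_{\theta\in\mathcal B,\,R}\Big\|\frac1{np}\sum_l\dot\Delta_R(L_l)[\xi]-p^{-r-1}d(R)\Big\|=O_p(p^{-r-1-c}).\tag{B.5}$$
Lemma 3.1, (B.4) and (B.5) prove (3.3). Lemma B.2 gives $\|\beta\|\le C$.

Next, $F(\theta^0)$ is an average of independent centered vectors. By Jensen's inequality, their coordinates have bounded moments of all orders. As in Lemma A.4, the largest empirical second moment is bounded in mean. Symmetrization and Hoeffding's inequality then give $E\|F(\theta^0)\|\le C(n^{-1}\log p)^{1/2}$. By (B.4),
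$$\hat\theta_{\rm ML}-\theta^0=\mathcal A^+F(\theta^0)+o_p(n^{-1/2}).\tag{B.6}$$
Each row of $\mathcal A^+$ has bounded $\ell_1$ norm, so each coordinate of (B.6) is $O_p(n^{-1/2})$. This proves (3.4) and its uniform version.

At $\check\theta_k$, Lemma 3.1 and (B.5) show that all coordinates of $F$ are uniformly $O_p(p^{-r-1})$, except those of the loadings fixed at zero. Arrange the latter in a strictly upper triangular $q\times q$ matrix $U$.

Rotation invariance of $\ell$ makes $A^\top\partial\ell/\partial A$ symmetric. Hence the strictly upper triangular matrix $A_1^\top U$ is within $O_p(p^{-r})$ of a symmetric matrix. So $U=O_p(p^{-r})$, and (B.4) gives $\|\check\theta_k-\hat\theta_{\rm ML}\|=O_p(p^{-r})$.

Finally, hold the items $j\ge q$ at $\check\theta_k$, and map $\theta_j$ to $\theta_j+D_j^{-1}F_j(\theta)$ for $j<q$. By Lemma B.3 this map has Lipschitz constant $o_p(1)$ on $\mathcal B$, and it moves $\check\theta_k$ by $O_p(p^{-r})$. It therefore has a fixed point $\theta^\dagger$ within $O_p(p^{-r})$ of $\check\theta_k$.

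At $\theta^\dagger$ we have $F_j=0$ for $j<q$, and by Lemma B.3 the other coordinates of $F$ have changed by $O_p(p^{-r-1})$. So $\|F(\theta^\dagger)\|=O_p(p^{-r-1})$. The rotation $R=I+O_p(p^{-r})$ that normalizes $\theta^\dagger$ changes $\|F\|$ by at most a constant factor. Applying (B.4) to $\theta^\dagger\circ R$ proves (3.5). ∎

### B.4. Proof of Proposition 3.3

Let $\Phi=E_{\theta^0}[\xi|y]$. By the proof of Lemma 3.1, each coordinate of $\Phi$ is a derivative of $\log f$ in a nonrandom direction. Adding an infinitesimal rotation moves that direction into $\mathcal V$ without changing the derivative. Thus $\Phi=\mathcal TS$ for a nonrandom matrix $\mathcal T$.

Differentiating $E_\theta\xi=0$ shows that $\mathcal T\mathcal I$ equals $\mathcal A'=-E\,\partial F(\theta^0)/\partial\theta$ on $\mathcal V$. By Lemmas B.2 and B.3, $\mathcal A^+\mathcal A'=I+O(p^{-c})$ on $\mathcal V$. Hence $\mathcal I$ is nonsingular and
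$$\mathcal I^{-1}S=(\mathcal A^+\mathcal A')^{-1}\mathcal A^+\Phi .$$
With (B.6) and (3.3), this proves the expansion.

It also shows that the coordinates of $\mathcal I^{-1}S$ have bounded moments of all orders, so $\Sigma_j\preceq CI$. The block $\mathcal I_{jj}$ is dominated by the complete-data information, so $\Sigma_j\succeq\mathcal I_{jj}^{-1}\succeq cI$. Lyapunov's theorem completes the proof. ∎

## Appendix C. Calculations for count and binary variables

### C.1. Proof of Proposition 4.1

All item blocks of $d$ are equal, so together they have the form $v^{m,B}$ and are annihilated by $\mathcal A^+$. By (B.3), the intercept coordinates of $\beta$ equal $-\lambda E\dot{\mathcal E}(L_z)[w\mapsto w]$.

Write $\mathcal E(L_z)=\varphi(\eta)$, where $\eta=\alpha_0+\lambda z$. Up to a constant, adding $tw$ to $L_z(w)$ replaces $b'(\eta)$ by $b'(\eta)-t/\lambda$. The intercept coordinates are therefore
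$$E[\varphi'(\eta)/b''(\eta)].\tag{C.1}$$

For Poisson items the standardized derivative of order $\nu$ is $e^{-(\nu-2)\eta/2}$. Thus $\varphi(\eta)=e^{-r\eta}(\mathsf Q-\mathsf N)P$, where $P$ is $P_{2r}$ with all standardized derivatives equal to one. Expanding the exponential gives
$$(2r)!\,36^rP=u^{6r}-3r(2r-1)u^{6r-2}+\tfrac9{10}r(r-1)(2r-1)(10r-7)u^{6r-4}+\cdots.$$
The omitted terms have degree below $2k$.

Let $H_k$ be the monic Hermite polynomial. The rule is exact for $\{H_k(t)-H_k(u)\}/(t-u)$, and $H_k$ vanishes at the nodes. So, as formal series in $1/t$,
$$\sum_\nu\frac{(\mathsf N-\mathsf Q)u^\nu}{t^{\nu+1}}=\frac1{H_k(t)}\sum_\nu\frac{\mathsf N[u^\nu H_k]}{t^{\nu+1}}=\frac1{H_k(t)}\sum_{i\ge0}\frac{(k+2i)!}{2^i\,i!\,t^{k+2i+1}} .$$
Use $H_k(t)=t^k-\binom k2t^{k-2}+3\binom k4t^{k-4}-\cdots$. For $\nu=2k,\,2k+2,\,2k+4$, the values of $(\mathsf N-\mathsf Q)u^\nu/k!$ are
$$1,\qquad k^2+k+1,\qquad \tfrac12(k^4+4k^3+6k^2+13k+6).$$
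Substituting $k=3r$, $3r-1$ and $3r-2$ gives $(\mathsf Q-\mathsf N)P=e_k$. Now (C.1) proves the Poisson formula.

For binary items put $\pi=b'(\eta)$. Then $b^{(\nu)}/b''$ is a polynomial in $\pi$ of degree $\nu-2$, equal to one at $\pi=0$. Hence
$$\varphi=\Pi(\pi)/\{\pi(1-\pi)\}^r,\qquad \deg\Pi\le2r,\quad \Pi(0)=e_k.$$
So $\varphi$ is a linear combination of $e^{i\eta}$ with $|i|\le r$, and its lowest coefficient is $e_k$. Since $1/b''=e^{-\eta}+2+e^\eta$, (C.1) is a linear combination of $e^{i\alpha_0}$ with integers $|i|\le r+1$. Its lowest coefficient is $-re_ke^{(r+1)^2\lambda^2/2}\ne0$, so it has at most $2r+2$ real zeros. ∎

### C.2. Proof of Proposition 4.2

The map $F$ is Lipschitz on $\mathcal B$ and vanishes at $\hat\theta_{\rm ML}$. In each part it is thus enough to bound one coordinate of $F$ from below at the points of $\mathcal B$ in question.

(a) Multiply the intercept equations in (2.2) by $\alpha_j$ and sum over $j$. This gives $\sum_l\tilde E[z-pL_l'|y_l]=0$.

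Since $2k=6r-2$, the rule is exact for $uP_i$ when $i<2r-1$. By (A.3), $\tilde E[z|y]-E[z|y]=O^*(p^{-r})$ for regular subjects. Moreover,
$$L'(\hat z+\epsilon Tu)\,G=\epsilon T^{-1}(uG-G'),\qquad \mathsf N[uP_i-P_i']=0,$$
and (A.3) may be differentiated in $u$ at the nodes, by the same Taylor argument. The first nonzero contribution to $\mathsf Q[uG-G']$ comes from the term $u^{2k}$ of $uP_{2r-1}$. Hence
$$p\,\tilde E[L'|y]=p^{1-r}\,\frac{k!\,\{L'''(\hat z)T^3\}^{2r-1}}{(2r-1)!\,6^{2r-1}\,T}+O^*(p^{1/2-r}).$$
By Lemmas A.3 and A.4, uniformly over the solutions of (2.2) in $\mathcal B$,
$$\frac1n\sum_lE_\theta[z|y_l]=p^{1-r}\Big\{\frac{k!\,Ee^{-(r-1)z}}{(2r-1)!\,6^{2r-1}}+o_p(1)\Big\}.$$
This is a coordinate of $F$, and the constant is positive.

(b) Take zero intercepts and unit variances. Let items 1 and 2 be normal with $A_1=I$. Let half of the others, up to rounding, be Poisson with loading $\lambda(\cos\vartheta,\sin\vartheta)$. Let the rest be normal with loading $\lambda(-\sin\vartheta,\cos\vartheta)$. Denote by $\rho_\lambda(\vartheta)$ the limit of $E\mathcal E(L_z)$ as $p\to\infty$. It is smooth in $\vartheta$.

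The functional $\mathcal E$ is invariant under rescaling of its argument, so in this limit $\mathcal E(L_z)$ depends on $(\lambda,z)$ only through $\lambda z$. At $\lambda z=0$ the standardized cubic form is $\sqrt2(u_1\cos\vartheta+u_2\sin\vartheta)^3$. Since $6r=2k$, only the monomials $u_1^{2k}$ and $u_2^{2k}$ of $P_{2r}$ are integrated inexactly. By dominated convergence,
$$\rho_\lambda(\vartheta)\to2^re_k(\cos^{2k}\vartheta+\sin^{2k}\vartheta)\qquad(\lambda\to0).$$
This limit is not constant. So we can fix $\lambda$ and $\vartheta$ with $\rho_\lambda'(\vartheta)\ne0$, and then take $K$ large enough for the assumptions to hold.

Let $F_{jt}$ and $d_{jt}$ be the coordinates of $F$ and $d(I)$ belonging to $\alpha_{jt}$. Rotation invariance of $\ell$ gives $\sum_j(\alpha_{j1}F_{j2}-\alpha_{j2}F_{j1})=0$. At $\check\theta_k$, Lemma 3.1 and (B.5) apply to every coordinate except $F_{12}$. Therefore
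$$p^rF_{12}(\check\theta_k)=-\frac1p\sum_j(\alpha_{j1}d_{j2}-\alpha_{j2}d_{j1})+o_p(1)=E\dot{\mathcal E}(L_z)[(w_2\partial_1-w_1\partial_2)L_z]+o_p(1).$$
The second equality uses linearity in $\psi$ to replace $y_j$ by its mean given $z$. The last expectation is the derivative of $E\mathcal E(L_z\circ R)$ along rotations at $R=I$. Since the law of $z$ is rotation invariant, it converges to $\rho'_\lambda(\vartheta)\neq0$. ∎
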